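\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\sdif}{\mathbin{\triangle}}
\newcommand{\Ebar}{\overline{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{{\bf\Large Optimal Sequential Tests of Logically Related Hypotheses under Arbitrary Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much sampling is needed to test logically related hypotheses with control of the type~I and II familywise error rates at level $\alpha$, when nothing is assumed about the dependence between the data streams. For simple hypotheses about streams of i.i.d.\ observations, the minimax expected sample size is given to first order by an explicit convex program, uniformly in the number of hypotheses and in the logical structure. It is attained by a procedure satisfying the rejection principle of Bartroff and Song. Its order is $\log(\kappa/\alpha)$, where $\kappa$ is the classical adversary bound of query complexity, which we show to be the correct replacement for the Bonferroni factor. We then solve the program for every partial order: a partially ordered family with $L$ possible patterns of true and false hypotheses is asymptotically exactly as hard as $\log_2L$ unrelated hypotheses. In particular, $k$ nested hypotheses can be decided in a time of order $\log\log k$, and no faster, whereas testing them in order takes a time of order at least $\log k$.
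\end{abstract}

\section{Introduction and background}\label{sec:intro}

Hypotheses that are tested together are often logically related. Doses are ordered, gene sets are nested, and comparisons of treatments are transitive, so that only some patterns of true and false hypotheses can occur. For sequential data, \citet{BS16} gave a rejection principle that guarantees control of the familywise error rate (FWER) under any dependence between the data streams. They used it to take advantage of such structure by testing hypotheses in order, and they asked for an optimality theory. This paper gives that theory for an arbitrary logical structure, in the worst case over the dependence.

There are three main results. Theorem~\ref{thm:bonf} attaches to each structure a number $\kappa$ and shows that, up to an absolute constant, it is the smallest possible correction factor for combining separate tests of the hypotheses when errors of both types count. Theorem~\ref{thm:main} characterizes the attainable expected decision times by a convex program, whose solution is also a recipe for an optimal procedure. Theorem~\ref{thm:order} solves this program, including the leading constant, for all partially ordered families. One consequence concerns testing in order. That method needs no correction for type~I errors, but it must wait for the slowest of the streams it rejects, and for a long chain of nested hypotheses this takes exponentially longer than necessary.

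Section~\ref{sec:bonf} introduces the framework and the number $\kappa$. Section~\ref{sec:opt} contains the general optimality theorem, and Section~\ref{sec:apps} applies it to partial orders. Section~\ref{sec:ex} treats two examples, finding a maximum safe dose and ranking treatments, and Section~\ref{sec:disc} discusses the scope of the results.

Logical relations have long been exploited in the fixed sample size setting, by closed testing \citep{Marcus76}, Shaffer's \citeyearpar{Shaffer86} method, the partitioning principle \citep{Finner02}, testing in order \citep{Rosenbaum08}, and procedures for trees and directed acyclic graphs \citep{Meinshausen08,Meijer15}; see \citet{Goeman10} for a unified account. Sequential procedures valid under arbitrary dependence were given by \citet{Bartroff10} and \citet{BS14,BS16}. Sequential optimality theory has been developed mostly for a fixed number of independent streams. In that setting \citet{Song17} and \citet{Xing23} allow bounds on the number of false hypotheses, \citet{Liu26} obtain second-order results, and \citet{Xing26}, the closest work to ours, allows an arbitrary set of possible configurations. When the family is fixed and $\alpha\to0$, however, every multiplicity correction is negligible to first order. Seeing the cost of multiplicity requires the family to grow, as in the work of \citet{Malloy14} on independent streams with known sparsity. Our results are uniform over all families.

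Several of our tools come from elsewhere. The number $\kappa$ is the classical minimax adversary bound of \citet{Laplante04}, in the form given by \citet[][Lemma~7]{Ambainis17}, for the problem of identifying the configuration. It was introduced as a lower bound for randomized query algorithms, and to our knowledge its statistical meaning is new. The use of harmonic weights and Hilbert's inequality for ordered search is due to \citet{Hoyer02}. Our lower bound starts from the duality theorem of \citet{Kellerer84}; duality of this kind was used by \citet{Vovk22} to characterize the merging of arbitrarily dependent $p$-values.

\section{A Bonferroni inequality for logically related hypotheses}\label{sec:bonf}

There are $k$ data streams $X_1^{(j)},X_2^{(j)},\ldots$, $j=1,\ldots,k$, with observations in Polish spaces, and a hypothesis $H^{(j)}$ about the law of each. As in \citet{BS16}, the dependence between different streams is unrestricted, at equal or unequal times. The \emph{configuration} is the set $F\subseteq\{1,\ldots,k\}$ of indices of the false hypotheses. The \emph{structure} is the known collection $\mC$ of possible configurations, and we assume $|\mC|\ge2$.

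At each time $n=1,2,\ldots$ a procedure takes one observation from every \emph{active} stream, meaning one whose hypothesis is undecided. It may then irrevocably accept or reject some active hypotheses. Randomization is allowed. We write $T_J$ for the time by which all hypotheses with indices in $J$ are decided, and $T=T_{\{1,\ldots,k\}}$ for the sample size of the whole study. The type~I FWER is the probability of rejecting some true hypothesis, and the type~II FWER is the probability of accepting some false one.

The procedures we construct keep a set $\mS_n\subseteq\mC$ of surviving configurations, in the manner of the partitioning principle. They are specified by a rule for \emph{discrediting} a configuration. With $\mS_0=\mC$, stage $n$ is as follows.
\begin{enumerate}
\item\label{step1} Take an observation from each active stream.
\item Obtain $\mS_n$ by deleting the discredited members of $\mS_{n-1}$. If all are discredited, keep one of them.
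\item\label{step3} Reject $H^{(j)}$ if $j$ belongs to every member of $\mS_n$, and accept it if $j$ belongs to none. Stop if $|\mS_n|=1$.
\end{enumerate}
No error is made as long as the true configuration survives. In the notation of \citet{BS16}, the rejection function is $\rho(\mathcal R,\mathcal A,n)=(\bigcap_{G\in\mS_n}G)\setminus(\mathcal R\cup\mathcal A)$. It always satisfies the first condition of their rejection principle, and it satisfies the second if the true configuration survives with probability at least $1-\alpha$. Writing $\sdif$ for symmetric difference, we also have
\begin{equation}\label{active}
F,G\in\mS_{n-1}\quad\Longrightarrow\quad\mbox{all streams in $F\sdif G$ are observed up to time $n$.}
\end{equation}

For a function $u$ on $\{1,\ldots,k\}$ let $u(W)=\sum_{j\in W}u(j)$. We say that weights $u_F(j)\ge0$, $F\in\mC$, are \emph{separating} if
\begin{equation}\label{separate}
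\sum_{j\in F\sdif G}\min\{u_F(j),u_G(j)\}\ge1\quad\mbox{for all distinct }F,G\in\mC,
\end{equation}
and we define
$$\kappa=\kappa(\mC)=\min_{u\ \mathrm{separating}}\ \max_{F\in\mC}\ \sum_{j=1}^ku_F(j).$$
This is the value of a linear program, and from now on $u$ denotes an optimal solution. Clearly $1\le\kappa\le k$, with $\kappa=k$ when all $2^k$ configurations are possible. If every $F\in\mC$ can be identified by at most $D$ adaptively chosen questions of the form ``is $j\in F$?'', then
\begin{equation}\label{questions}
\kappa\le D\quad\mbox{and}\quad\log_2|\mC|\le D.
\end{equation}
For the first inequality, let the weights of $F$ indicate the questions asked when $F$ is the truth. Two configurations receive the same questions up to and including the first on which they differ, so these weights are separating.

Suppose now that each stream has its own sequential test, which uses that stream alone and delivers a \emph{verdict} on $H^{(j)}$ when it stops. The hypotheses may be composite, and the observations within a stream may be dependent. The \emph{weighted count procedure} discredits $G$ when the active streams whose verdicts so far contradict $G$ have $u_G$-weight at least $1/2$. Let $W_n$ be the set of streams whose tests, run on the complete data, have not delivered a correct verdict by time $n$.

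\begin{theorem}\label{thm:bonf}
Let $0<p<1$.
\begin{enumerate}[(a)]
\item If each test delivers a wrong verdict with probability at most $p$, then under any dependence the weighted count procedure satisfies
$$P(\mbox{any error})\le2\kappa p,\qquad P(T>n\mbox{ or any error})\le2\kappa\max_jP(j\in W_n).$$
\item Given any rule, possibly randomized, for turning $k$ verdicts into $k$ decisions, there are an $F\in\mC$ and a joint law of the verdicts under which each verdict is wrong with probability at most $p$ and
$$P(\mbox{any error})\ge\frac{\kappa p}{1+2\kappa p}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The true $F$ can be discredited only if the streams with wrong verdicts have $u_F$-weight at least $1/2$. Markov's inequality gives the first bound. For the second, suppose $u_F(W_n)<1/2$. Then $F$ is never discredited. If $G\ne F$ is in $\mS_{n-1}$, then by \eqref{active} the streams in $(F\sdif G)\setminus W_n$ are active at time $n$, and they contradict $G$. By \eqref{separate} their $u_G$-weight is at least $1-u_F(W_n)>1/2$. Thus only $F$ survives stage $n$, and Markov's inequality applies again.

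(b) Let $Z$ be the set of hypotheses whose verdict is ``false,'' and let $e_F(Z)$ be the probability that the rule, given $Z$, makes a decision contrary to $F$. Let $r$ be the largest error probability over all $F$ and all permitted laws of $Z$. We may assume $r<1/2$. For fixed $F$, maximizing $Ee_F(Z)$ subject to $P(j\in Z\sdif F)\le p$ for all $j$ is a finite linear program. Its dual provides $c_F\in\mathbb R$ and $v_F(j)\ge0$ with
$$c_F+p\sum_jv_F(j)\le r,\qquad c_F+v_F(Z\sdif F)\ge e_F(Z)\quad\mbox{for all }Z.$$
Taking $Z=F$ shows $c_F\ge0$. For $F\ne G$ we have $e_F+e_G\ge1$. Let $Z$ agree with $G$ at those $j$ where $v_F(j)\le v_G(j)$, and with $F$ elsewhere. Adding the constraints for $F$ and $G$ at this $Z$ gives
$$\sum_{j\in F\sdif G}\min\{v_F(j),v_G(j)\}\ge1-c_F-c_G\ge1-2r.$$
Hence $v/(1-2r)$ is separating and $\kappa\le r/\{p(1-2r)\}$, which is the claim.
\end{proof}

\section{Optimal sample sizes for an arbitrary structure}\label{sec:opt}

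We now consider all procedures, whether or not they are built from separate tests. Assume that stream $j$ is i.i.d.\ with density $f_0^{(j)}$ if $H^{(j)}$ is true and $f_1^{(j)}$ if it is false, the two being mutually absolutely continuous. Let
$$\vphi_j(\lambda)=-\log\int(f_0^{(j)})^{1-\lambda}(f_1^{(j)})^{\lambda},\qquad0\le\lambda\le1.$$
This function is concave and vanishes at $0$ and $1$, and $-\vphi_j''(\lambda)$ is the variance of the log-likelihood ratio under the normalized integrand. We assume that, for constants $B>0$ and $K<\infty$,
\begin{equation}\label{BK}
\vphi_j(1/2)\ge B\quad\mbox{and}\quad-\vphi_j''\le K\mbox{ on }[0,1]\quad\mbox{for all }j.
\end{equation}
For a common pair of distinct densities, this only requires the log-likelihood ratio to have finite variance under both. Let $I$ be the largest of the Kullback--Leibler numbers $\vphi_j'(0)$ and $-\vphi_j'(1)$. Since $\vphi_j(\lambda)\le K\lambda(1-\lambda)/2$, we have $B\le K/8$ and $I\le K/2$.

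Let $\mP_F$ be the set of all joint laws of the $k$ streams under which each stream has the law prescribed by $F$, and let $\Ebar_F$ denote the supremum of an expectation over $\mP_F$. Let $\Delta(\alpha)$ be the class of procedures whose type~I and II FWERs are both at most $\alpha$ under every law in every $\mP_F$, $F\in\mC$. The minimax expected sample size is
$$n^*(\mC,\alpha)=\inf_{\Delta(\alpha)}\ \max_{F\in\mC}\ \Ebar_FT.$$

\subsection{A convex program and an optimal procedure}

We characterize more than $n^*$, by allowing a separate deadline for each configuration and each group of hypotheses. Say that $G\in\mC$ \emph{conflicts} with a pair $(F,J)$ if $(F\sdif G)\cap J\ne\varnothing$. A \emph{goal} is a pair $(F,J)$, with $F\in\mC$ and $J\subseteq\{1,\ldots,k\}$, with which some $G$ conflicts. A \emph{schedule} $t$ assigns a deadline $t(F,J)\in[0,\infty)$ to each member of some set of goals.

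Put $\vphi_{jG}(\lambda)=\vphi_j(\lambda)$ if $j\notin G$ and $\vphi_{jG}(\lambda)=\vphi_j(1-\lambda)$ if $j\in G$. For $t,a,b\ge0$ let
\begin{equation}\label{Phi}
\Phi_{jG}(t;a,b)=\int_0^1a^{1-\lambda}b^{\lambda}e^{t\vphi_{jG}(\lambda)}\,d\lambda.
\end{equation}
This is nondecreasing in each argument, and concave and homogeneous of degree one in $(a,b)$. A schedule is \emph{$\alpha$-feasible} if there are numbers $a_G(j)\ge0$ for $G\in\mC$, and $b_{F,J}(j)\ge0$ for the scheduled goals, such that
\begin{gather}
\sum_ja_G(j)\le\alpha,\qquad\sum_jb_{F,J}(j)\le\frac12,\label{budget}\\
\sum_{j\in F\sdif G}\Phi_{jG}\big(t(F,J);a_G(j),b_{F,J}(j)\big)\ge1\quad\mbox{if $G$ conflicts with $(F,J)$.}\label{cover}
\end{gather}
These are convex constraints on $(a,b)$. One may think of $a_G$ as dividing among the streams the probability of an error under $G$, and of $b_{F,J}$ as dividing the probability of missing the deadline under $F$. Only pairs of configurations and single streams appear in the program.

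A solution gives a procedure as follows. Let $S_{jG}(n)$ be the log-likelihood ratio of the first $n$ observations of stream $j$, with the density prescribed by $G$ in the denominator. The mixture statistic \citep[cf.][]{Robbins70}
$$\Lambda_{jG}(n)=\int_0^1\exp\{\lambda S_{jG}(n)+n\vphi_{jG}(\lambda)\}\,d\lambda$$
has mean one under $G$. Let $N=\lceil B^{-1}\log(4\kappa/\alpha)\rceil$. The \emph{weighted mixture procedure} follows steps~\ref{step1}--\ref{step3} with these rules.
\begin{enumerate}[(i)]
\item At each time $n\le N$, discredit $G$ if $\sum_{j\ \mathrm{active}}a_G(j)\Lambda_{jG}(n)\ge2n(n+1)$.
\item At time $N$, also discredit $G$ if the active streams with $S_{jG}(N)\ge0$ have $u_G$-weight at least $1/2$. If several configurations remain, keep only one.
\end{enumerate}

\begin{theorem}\label{thm:main}
For each $\eps\in(0,1]$ there is an $\alpha_0>0$, depending only on $\eps$, $B$ and $K$, such that the following hold for all $\alpha\le\alpha_0$, all $k$ and $\mC$, and all schedules $t$.
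\begin{enumerate}[(a)]
\item If some procedure in $\Delta(\alpha)$ has $\Ebar_FT_J\le t(F,J)$ for all scheduled goals, then $(1+\eps)^2t$ is $\alpha$-feasible.
\item If $t$ is $\alpha$-feasible, then the weighted mixture procedure belongs to $\Delta(\alpha)$, has $T\le N$, and satisfies
$$\Ebar_FT_J\le(1+\eps)^2t(F,J)+\alpha N\quad\mbox{for all scheduled goals.}$$
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first says that slightly more sampling multiplies \eqref{Phi} by an exponentially large factor. Fix $\eps\in(0,1]$ and set
$$\delta=\frac{\eps B}{4K},\qquad c=\frac{\eps\delta B}{8}.$$
Let $\Phi^\circ\le\Phi$ denote the integral \eqref{Phi} restricted to $[\delta/4,1-\delta/4]$. In statements about one stream, $\vphi$ is any of the $\vphi_{jG}$ and subscripts are dropped.

\begin{lemma}\label{lem:amp}
Let $a,b,m>0$, $t,R\ge0$, and $\psi(\lambda)=\log\{a^{1-\lambda}b^\lambda e^{t\vphi(\lambda)}/m\}$. Suppose that
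\begin{equation}\label{flat}
\psi(\lambda_0)\ge-R\quad\mbox{and}\quad|\psi'(\lambda_0)|\le R\quad\mbox{for some }\lambda_0\in[0,1].
\end{equation}
Then $\Phi^\circ(s;a,b)\ge(\delta/2)\,m\,e^{cs-2R}$ for all $s\ge(1+\eps)t$.
\end{lemma}

\begin{proof}
The points $\lambda=(1-\delta)\lambda_0+\delta x$, $1/4\le x\le3/4$, fill a subinterval of $[\delta/4,1-\delta/4]$ of length $\delta/2$. On it, concavity gives $\vphi(\lambda)\ge\delta\vphi(x)\ge\delta B/2$, and Taylor's theorem gives $\psi(\lambda)\ge-2R-tK\delta^2/2$. Since $t\le s$ and $s-t\ge\eps s/2$,
$$\psi(\lambda)+(s-t)\vphi(\lambda)\ge-2R-sK\delta^2/2+s\eps\delta B/4=cs-2R.$$
Exponentiate and integrate over the subinterval.
\end{proof}

\begin{lemma}\label{lem:room}
Let $\alpha\le1/4$, $\sum_ja_j\le\alpha$, $\sum_jb_j\le1/2$ and $\sum_j\Phi_{jG}(t;a_j,b_j)\ge1$, all sums being over the same set of streams. Then
\begin{gather}
\sum_j\min\{a_j,b_j\}\ge e^{-tI},\quad\mbox{so that}\quad t\ge I^{-1}\log(1/\alpha),\label{minab}\\
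\sum_j\Phi^\circ_{jG}(s;a_j,b_j)\ge(\delta/8)e^{cs}\quad\mbox{for all }s\ge(1+\eps)t.\label{room}
\end{gather}
\end{lemma}

\begin{proof}
As $\vphi(\lambda)\le I(1-\lambda)$, the integrand in \eqref{Phi} is at most $(1-\lambda)ae^{tI}+\lambda b$. Thus $2\Phi\le ae^{tI}+b$, and likewise $2\Phi\le a+be^{tI}$. It follows that $2\Phi\le e^{tI}\min\{a,b\}+a+b$, and summing gives \eqref{minab}.

For \eqref{room}, discard the terms with $a_jb_j=0$, which vanish, and let $m_j$ be the maximum of the $j$th integrand at time $t$. Then $\sum_jm_j\ge1$, and the terms with $m_j\le a_j+b_j$ contribute at most $3/4$. For each remaining term the maximum is attained in $(0,1)$, so Lemma~\ref{lem:amp} applies with $m=m_j$ and $R=0$.
\end{proof}

The next lemma is a variant of the converse bound of \citet{Shannon67}. In it, the null hypothesis is the density corresponding to $\lambda=0$.

\begin{lemma}\label{lem:test}
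Let $0<\eta<1$ and $0<p,q\le1-\eta$. Suppose that a randomized test based on $n$ observations of one stream has type~I error probability at most $p$ and type~II error probability at most $q$. Let
$$R=\sqrt{2nK/\eta}+\log(4/\eta).$$
Then $\psi(\lambda)=\log\{p^{1-\lambda}q^\lambda e^{n\vphi(\lambda)}\}$ satisfies \eqref{flat}, and $\min\{p,q\}\ge e^{-nI-R}$.
\end{lemma}

\begin{proof}
Let $S$ be the log-likelihood ratio, $Q_0$ the null law, and $dQ_\lambda=e^{\lambda S+n\vphi(\lambda)}dQ_0$. With $w=\sqrt{2nK/\eta}$, Chebyshev's inequality shows that $A_\lambda=\{|S+n\vphi'(\lambda)|\le w\}$ has $Q_\lambda$-probability at least $1-\eta/2$. Therefore $Q_1(A_1,\mbox{reject})\ge\eta/2$ and $Q_0(A_0,\mbox{accept})\ge\eta/2$. Changing measure on these events gives
\begin{equation}\label{stein}
\log p\ge n\vphi'(1)-R,\qquad\log q\ge-n\vphi'(0)-R,
\end{equation}
which proves the last claim.

Let $\lambda_0$ maximize $\psi$, and note that $\psi'=\log(q/p)+n\vphi'$. If $\lambda_0=1$, then \eqref{stein} gives $0\le\psi'(1)\le\log q+R$. Since $\psi(1)=\log q\le0$, this yields \eqref{flat}. The case $\lambda_0=0$ is symmetric. Otherwise $\psi'(\lambda_0)=0$, so $|S-\log(q/p)|\le w$ on $A_{\lambda_0}$, and there
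$$\frac{dQ_{\lambda_0}}{dQ_0}\le\frac{e^{w+\psi(\lambda_0)}}{p},\qquad\frac{dQ_{\lambda_0}}{dQ_1}\le\frac{e^{w+\psi(\lambda_0)}}{q}.$$
Splitting $A_{\lambda_0}$ according to the decision of the test, we get $1/2\le2e^{w+\psi(\lambda_0)}$. Hence $\psi(\lambda_0)\ge-R$.
\end{proof}

We also need the duality theorem of \citet{Kellerer84}. Let $\mu_1,\ldots,\mu_k$ be probability measures on Polish spaces, and let $e$ be a Borel function from their product to $[0,1]$. Then the supremum of $\int e\,dP$ over all $P$ with marginals $\mu_1,\ldots,\mu_k$ equals
\begin{equation}\label{kellerer}
\inf\Big\{\sum_j\int g_j\,d\mu_j:\ \sum_jg_j(\omega_j)\ge e(\omega)\mbox{ for all }\omega\Big\},
\end{equation}
the $g_j$ being integrable Borel functions. Because $e\ge0$, the $g_j$ can be made nonnegative by adding constants that sum to zero, and can then be truncated at $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
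(a) Let $\eta=\eps/8$ and assume $\alpha\le\eps/24$. Let $\omega=(\omega_1,\ldots,\omega_k)$ list the complete sample paths of the streams. Given $\omega$, let $e_G(\omega)$ be the probability that the procedure ever makes a decision contrary to $G$. For a scheduled goal put $n=\lfloor(1+\eps)t(F,J)\rfloor$, and let $e_{F,J}(\omega)$ be the probability that the procedure fails to decide all of $J$ in agreement with $F$ by time $n$. Then
\begin{equation}\label{either}
e_G+e_{F,J}\ge1\quad\mbox{everywhere, if $G$ conflicts with $(F,J)$.}
\end{equation}
Also $\Ebar_Ge_G\le2\alpha$, and by Markov's inequality
$$\Ebar_Fe_{F,J}\le(1+\eps)^{-1}+2\alpha\le1-\eps/2+2\alpha.$$

Apply \eqref{kellerer} to $e_G$ on the complete paths, and to $e_{F,J}$ on the paths up to time $n$. After adding small constants we obtain positive functions $g_{Gj}$ and $h_{FJj}$, the latter depending only on the first $n$ observations, with
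$$\sum_jg_{Gj}(\omega_j)\ge e_G(\omega),\qquad\sum_jh_{FJj}(\omega_j)\ge e_{F,J}(\omega).$$
Their means, $a_G(j)$ under $G$ and $b_{F,J}(j)$ under $F$ respectively, satisfy
\begin{equation}\label{means}
\sum_ja_G(j)\le3\alpha,\qquad\sum_jb_{F,J}(j)\le1-\eps/2+3\alpha.
\end{equation}

Fix a scheduled goal and a conflicting $G$, and abbreviate these quantities to $g_j,h_j,a_j,b_j$. Let $m_j=\inf_{\omega_j}\{g_j(\omega_j)+h_j(\omega_j)\}$. The coordinates of $\omega$ can be chosen separately, so \eqref{either} gives
$$\sum_jm_j\ge1.$$
Call $j$ \emph{informative} if $a_j+b_j<(1-\eta)m_j$. By \eqref{means}, $\sum_j(a_j+b_j)\le1-2\eta$. The other streams therefore contribute at most $(1-2\eta)/(1-\eta)\le1-\eta$ to $\sum_jm_j$, and the informative ones contribute at least $\eta$. If $j\notin F\sdif G$, then $a_j$ and $b_j$ are means under the same law, so $m_j\le a_j+b_j$. Thus all informative streams lie in $F\sdif G$.

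For informative $j$, consider the test that rejects the density prescribed by $G$ with probability $(1-h_j/m_j)_+$. It uses $n$ observations. It rejects with probability at most $g_j/m_j$ and accepts with probability at most $h_j/m_j$, so its error probabilities are at most $p=a_j/m_j$ and $q=b_j/m_j$. Let $s=(1+\eps)^2t(F,J)\ge(1+\eps)n$. Lemmas~\ref{lem:test} and \ref{lem:amp}, summed over the informative streams, give
\begin{equation}\label{converse}
\sum_{j\in F\sdif G}\Phi_{jG}(s;a_j,b_j)\ge\frac{\delta\eta}{2}e^{cs-2R},\quad\mbox{where }R\le\sqrt{2sK/\eta}+\log(4/\eta).
\end{equation}
Some informative $j$ has $p\le3\alpha/\eta$, so the last claim of Lemma~\ref{lem:test} gives $sK/2+R\ge\log\{\eta/(3\alpha)\}$. Hence $s\to\infty$ as $\alpha\to0$, at a rate depending only on $\eps$ and $K$, and the right side of \eqref{converse} exceeds $3$ once $\alpha\le\alpha_0$. By homogeneity, $a/3$ and $b/3$ then satisfy \eqref{budget} and \eqref{cover} for the schedule $(1+\eps)^2t$.

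(b) Fix $F\in\mC$ and $P\in\mP_F$, and define all statistics from the complete streams. Omitting inactive streams only lowers the sum in rule (i). By Markov's inequality, that rule ever discredits $F$ with probability at most $\sum_n\alpha/\{2n(n+1)\}=\alpha/2$. Next let $W=\{j:S_{jF}(N)\ge0\}$. Since $P(j\in W)\le Ee^{S_{jF}(N)/2}\le e^{-NB}$,
$$P(u_F(W)\ge1/2)\le2\kappa e^{-NB}\le\alpha/2.$$
Outside these two events, rule (ii) spares $F$ and discredits every other survivor, as in the proof of Theorem~\ref{thm:bonf}(a). The event $\Gamma$ that $F$ survives to the end thus has probability at least $1-\alpha$, and the procedure is in $\Delta(\alpha)$.

For $j\in F\sdif G$ we have $S_{jF}=-S_{jG}$ and $\vphi_{jF}(1-\lambda)=\vphi_{jG}(\lambda)$. Using $x+y\ge x^{1-\lambda}y^\lambda$, we find that for all values of the data
\begin{equation}\label{amgm}
a\Lambda_{jG}(n)+b\Lambda_{jF}(n)=\int_0^1\big(ae^{\lambda S_{jG}(n)}+be^{(\lambda-1)S_{jG}(n)}\big)e^{n\vphi_{jG}(\lambda)}\,d\lambda\ge\Phi_{jG}(n;a,b).
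\end{equation}
Write $t=t(F,J)$ and let $n\ge(1+\eps)t$. On $\Gamma\cap\{T_J>n\}$, some $G$ conflicting with $(F,J)$ survives stage $n$ together with $F$, and so is not discredited at time $n$. By \eqref{active}, \eqref{amgm} and \eqref{room},
$$\sum_{j=1}^kb_{F,J}(j)\Lambda_{jF}(n)\ge(\delta/8)e^{cn}-2n(n+1)\ge n(n+1).$$
The last step holds for $\alpha\le\alpha_0$ because $t$ is large, by \eqref{minab}. The left side does not depend on $G$, so no union bound over configurations is needed. Its mean is at most $1/2$, which gives $P(\Gamma,\,T_J>n)\le1/\{n(n+1)\}$. Summing over $n$, and using $T_J\le N$ off $\Gamma$, we get
$$ET_J\le(1+\eps)t+2+\alpha N.$$
Finally, $\eps t\ge2$ for small $\alpha$, again by \eqref{minab}.
\end{proof}

\subsection{The minimax sample size}

Let $V(\mC,\alpha)$ be the infimum of those $t$ for which the schedule giving the deadline $t$ to every goal $(F,\{1,\ldots,k\})$ is $\alpha$-feasible. It is finite, since $\Phi_{jG}(t;\alpha/k,1/(2k))\to\infty$ as $t\to\infty$.

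\begin{corollary}\label{cor:minimax}
As $\alpha\to0$, uniformly over all $k$, all $\mC$ and all densities satisfying \eqref{BK},
$$n^*(\mC,\alpha)\sim V(\mC,\alpha),$$
and
\begin{equation}\label{sandwich}
(1-o(1))\,\frac{\max\{\log\kappa,\log(1/\alpha)\}}{I}\le n^*(\mC,\alpha)\le(1+o(1))\,\frac{\log(\kappa/\alpha)}{B}.
\end{equation}
In particular $n^*$ is of exact order $\log(\kappa/\alpha)$.
\end{corollary}

\begin{proof}
Let the common deadline $t$ be feasible, with solution $a_G,b_F$. By \eqref{minab} the weights $e^{tI}(a_F+b_F)$ are separating, and their totals are at most $e^{tI}$. Together with the second part of \eqref{minab}, this gives $V\ge I^{-1}\max\{\log\kappa,\log(1/\alpha)\}$. Hence $\alpha N=o(V)$ uniformly, and Theorem~\ref{thm:main} gives both $n^*\sim V$ and $n^*\le N$.
\end{proof}

Because the convergence is uniform, the family may grow arbitrarily fast compared with $1/\alpha$.

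\section{Applications to hypotheses with special structure}\label{sec:apps}

From now on all streams share one pair of densities. Write $\vphi_{(0)}$ for the common function $\vphi_j$, let $\vphi_{(1)}(\lambda)=\vphi_{(0)}(1-\lambda)$, and let $C=\max\vphi_{(0)}$ be the Chernoff information. For $M\ge1$ define
\begin{equation}\label{nu}
\nu(M,\alpha)=\max_{i=0,1}\ \inf_{0<\lambda<1}\frac{\log M+(1-\lambda)\log(1/\alpha)}{\vphi_{(i)}(\lambda)}.
\end{equation}
Then
\begin{equation}\label{nubounds}
\max\{C^{-1}\log M,\ I^{-1}\log(1/\alpha)\}\le\nu(M,\alpha)\le C^{-1}\log(M/\alpha).
\end{equation}
For testing $N(0,1)$ against $N(\mu,1)$ we have $\vphi_{(0)}(\lambda)=\mu^2\lambda(1-\lambda)/2$ and
$$\nu(M,\alpha)=\frac{2}{\mu^2}\Big(\sqrt{\log(M/\alpha)}+\sqrt{\log M}\Big)^2.$$

\subsection{Structures containing a large grid}

Let $d,\ell\ge1$. Say that $\mC$ contains a \emph{grid} of size $\gamma=d\log_2(\ell+1)$ if there are disjoint sets $F_0$ and $Y_{ir}$ ($1\le i\le d$, $1\le r\le\ell$), with every $Y_{ir}$ nonempty, such that
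$$F(z)=F_0\cup\bigcup_{i=1}^d\bigcup_{r\le z_i}Y_{ir}\in\mC\quad\mbox{for all }z\in\{0,\ldots,\ell\}^d.$$

\begin{proposition}\label{prop:grid}
Fix $C_0<\infty$. Consider the structures that, for some $\gamma$, contain a grid of size $\gamma$ and allow the configuration to be identified by at most $C_0\gamma\log(2\gamma)$ questions. Uniformly over these structures,
$$n^*(\mC,\alpha)\sim\nu(\log_2|\mC|,\alpha)\quad\mbox{as }\alpha\to0.$$
\end{proposition}

\begin{proof}
Let $M=\log_2|\mC|$. Counting the grid and using \eqref{questions},
\begin{equation}\label{sizes}
\gamma\le M\le C_0\gamma\log(2\gamma),\qquad\kappa\le C_0M\log(2M).
\end{equation}
By Corollary~\ref{cor:minimax} it suffices to compare $V$ with $\nu=\nu(M,\alpha)$. Fix $\eps\in(0,1]$.

For the upper bound let $t=(1+\eps)\nu$ and $s=(1+\eps)t$. For $i=0,1$, the function $\log\{\alpha^{1-\lambda}e^{t\vphi_{(i)}(\lambda)}/M\}$ is positive somewhere and nonpositive at both endpoints. Lemma~\ref{lem:amp} applies at its maximum with $m=1$ and $R=0$, so $\Phi_{jG}(s;\alpha/M,1/M)\ge(\delta/2)e^{cs}$ for all $j$ and $G$. Take $a_G=\alpha u_G/(2\kappa)$ and $b_F=u_F/(2\kappa)$, which satisfy \eqref{budget}. By \eqref{separate}, monotonicity and homogeneity, the left side of \eqref{cover} at time $s$ is at least
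$$\frac{M}{2\kappa}\cdot\frac\delta2e^{cs}\ge\frac{\delta e^{cs}}{4C_0\log(2M)}.$$
By \eqref{nubounds}, $\log M\le Cs$ and $s\to\infty$, so this exceeds $1$ for small $\alpha$. Thus $V\le(1+\eps)^2\nu$.

For the lower bound let the common deadline $t$ be feasible, and put $s=(1+\eps)t$. Consider all pairs $G=F(z)$, $F=F(z')$ in which $z'$ is obtained by increasing one coordinate of $z$. If the increase is $g$, give the pair weight $w(F,G)=1/g$. The total weight is
\begin{equation}\label{total}
d(\ell+1)^{d-1}\sum_{g=1}^\ell\frac{\ell+1-g}{g}=d(\ell+1)^d\sum_{g=2}^{\ell+1}\frac1g\ge\frac{\gamma}{3}(\ell+1)^d,
\end{equation}
where we used $1/g\ge\frac12\log\{g/(g-1)\}$. We claim that, for $0<\lambda<1$,
\begin{equation}\label{hilbert}
\sum_{(F,G)}w(F,G)\sum_{j\in F\sdif G}a_G(j)^{1-\lambda}b_F(j)^\lambda\le\frac{2\pi}{\sin\pi\lambda}(\ell+1)^d\alpha^{1-\lambda}.
\end{equation}
To see this, fix $j\in Y_{ir}$ and the coordinates of $z$ other than the $i$th. The pairs with $j\in F\sdif G$ are those with $z_i=r-x$ and $z_i'=r-1+y$ for some $x,y\ge1$, and their weights are $1/(x+y-1)\le2/(x+y)$. Apply to these terms Hilbert's inequality \citep[][Theorem~315]{Hardy52}, which for nonnegative sequences reads
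$$\sum_{x,y\ge1}\frac{a_x^{1-\lambda}b_y^\lambda}{x+y}\le\frac{\pi}{\sin\pi\lambda}\Big(\sum_xa_x\Big)^{1-\lambda}\Big(\sum_yb_y\Big)^{\lambda}.$$
Then sum over $j$ and the fixed coordinates by H\"older's inequality. Each $a_{F(z)}(j)$ and each $b_{F(z)}(j)$ occurs at most once in the resulting sums, so \eqref{budget} gives \eqref{hilbert}.

In all these pairs $G\subset F$, so $\vphi_{jG}=\vphi_{(0)}$ for $j\in F\sdif G$. Take the weighted sum of \eqref{room} over the pairs, and use \eqref{total} and \eqref{hilbert}. For a constant $c'>0$ depending only on $\delta$, this gives
$$\max_{\delta/4\le\lambda\le1-\delta/4}\alpha^{1-\lambda}e^{s\vphi_{(0)}(\lambda)}\ge c'\gamma e^{cs}.$$
In particular $c'\gamma\le e^{Cs}$, while $s\to\infty$ by \eqref{minab}. For small $\alpha$ we therefore have $c'e^{cs}\ge C_0\log(2\gamma)$, and by \eqref{sizes} the maximum is at least $M$. This says that $s$ is at least the infimum in \eqref{nu} for $i=0$. Exchanging the roles of $F$ and $G$ gives the same for $i=1$. Hence $(1+\eps)V\ge\nu$.
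\end{proof}

\subsection{Partially ordered hypotheses}

Let $\preceq$ be a partial order on $\{1,\ldots,k\}$, where $j\preceq j'$ means that $H^{(j)}$ implies $H^{(j')}$. If these are the only constraints, then $\mC$ consists of all \emph{down-sets}, the sets $F$ for which $j\preceq j'$ and $j'\in F$ imply $j\in F$. This covers nested hypotheses, trees and directed acyclic graphs. Unrelated hypotheses correspond to the trivial order.

\begin{theorem}\label{thm:order}
Let $\mC$ be the collection of down-sets of a partial order. As $\alpha\to0$, uniformly over all $k$ and all partial orders,
$$n^*(\mC,\alpha)\sim\nu(\log_2|\mC|,\alpha).$$
In particular $n^*\sim\nu(k,\alpha)$ for $k$ unrelated hypotheses, and $n^*\sim C^{-1}\log\log|\mC|$ whenever $\log(1/\alpha)=o(\log\log|\mC|)$.
\end{theorem}

\begin{proof}
We verify the conditions of Proposition~\ref{prop:grid} with an absolute constant $C_0$. Call chains \emph{mutually incomparable} if no element of one is comparable with an element of another. Let $\gamma$ be the maximum of $d\log_2(\ell+1)$ over all families of $d$ mutually incomparable chains with $\ell$ elements each.

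Take a family $j_{i1}\prec\cdots\prec j_{i\ell}$, $1\le i\le d$, attaining the maximum. Let $F_0$ be the down-set of elements lying below members of at least two of these chains. Let $Y_{ir}$ consist of the elements outside $F_0$ that lie below $j_{ir}$ but below no earlier member of the $i$th chain. Here and in what follows, ``below'' and ``above'' allow equality. The sets $Y_{ir}$ are disjoint, $j_{ir}\in Y_{ir}$, and each $F(z)$ is a union of down-sets. So $\mC$ contains a grid of size $\gamma$.

Taking $\ell=1$ or $d=1$ in the definition of $\gamma$ shows that antichains have at most $\gamma$ elements and chains have at most $2^\gamma$. By the theorem of \citet{Dilworth50}, any set of $x$ elements then contains a chain of at least $x/\gamma$ elements. In particular $k\le\gamma2^\gamma\le4^\gamma$.

We identify an unknown down-set as follows. Let $A$ be the set of elements whose membership is not yet determined, and let $x=|A|\ge1$. For $j\in A$, count the elements of $A$ below $j$ and those above $j$, and take the smaller count. Ask about an element for which this is largest, say equal to $r$. Either answer removes at least $r$ elements from $A$. We claim that
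\begin{equation}\label{progress}
r\ge\frac{x}{24\gamma}\log_2(\ell'+1),\quad\mbox{where }\ell'=\lceil x/(8\gamma)\rceil.
\end{equation}

Every element of $A$ has at most $r$ elements of $A$ below it or at most $r$ above it. Reversing the order does not change $\gamma$, so we may assume that the set $A'$ of elements of the first kind has $|A'|\ge x/2$. Counting comparable pairs, at least half the elements of $A'$ have at most $2r$ elements of $A'$ above them. These form a set $A''$ with $|A''|\ge x/4$. As long as at least $x/8$ elements of $A''$ remain, choose a chain of $\ell'$ of them, and delete from $A''$ everything comparable with a member of this chain. A deleted element lies below the top of the chain or above its bottom, so each step deletes at most $3r$ elements. We thus obtain at least $x/(24r)$ mutually incomparable chains, and \eqref{progress} follows from the maximality of $\gamma$.

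When $2^{i-1}<x\le2^i$ we have $\log_2(\ell'+1)\ge L_i$, where $L_i=\max\{1,\,i-4-\log_2\gamma\}$. By \eqref{progress}, at most $1+24\gamma/L_i$ questions are asked while $x$ is in this range. Since $k\le4^\gamma$, the total number of questions is at most
$$\sum_{i=0}^{\lceil2\gamma\rceil}\Big(1+\frac{24\gamma}{L_i}\Big)\le C_0\gamma\log(2\gamma)$$
for an absolute constant $C_0$. Proposition~\ref{prop:grid} now applies, and the last claim of the theorem follows from \eqref{nubounds}.
\end{proof}

\citet{Linial85} proved that a down-set can be identified with $O(\log|\mC|)$ questions, and large mutually incomparable sets were studied by \citet{Fox06}. The point of the argument above is to compare the number of questions with the size of a grid, on which the statistical lower bound can be evaluated.

Some assumption on the structure is needed in Theorem~\ref{thm:order}. Suppose that exactly one of $k$ hypotheses is false, so that $|\mC|=k$. Then \eqref{separate} forces $u_{\{i\}}(j)+u_{\{j\}}(i)\ge1$ for $i\ne j$, whence $\kappa\ge(k-1)/2$. Take normal streams and $\log(1/\alpha)=o(\log k)$. Separate fixed sample size tests with error probabilities $\alpha/k$ and $\alpha$ attain the lower bound in \eqref{sandwich}, so $n^*\sim2\mu^{-2}\log k$. For $k$ unrelated hypotheses $n^*\sim8\mu^{-2}\log k$, which is the upper bound in \eqref{sandwich} with $B=\mu^2/8$. Both constants in \eqref{sandwich} are therefore best possible, and the leading constant of $n^*$ cannot be read off from $\log\kappa$.

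\section{Examples}\label{sec:ex}

\subsection{Nested hypotheses and the maximum safe dose}

Let $H^{(j)}$ state that the $j$th of $k$ increasing doses is unsafe \citep{Tamhane01,BS16}. If toxicity increases with dose, the safe doses form an initial segment, so the configurations are $F_i=\{1,\ldots,i\}$, $0\le i\le k$. Give stream $j$ the weight $1/(j-i)$ under $F_i$ if $j>i$, and $1/(i+1-j)$ if $j\le i$. Two configurations that differ in $g$ streams both give weight at least $1/g$ to each of these streams. The weights are thus separating, and $\kappa\le2(1+\log k)$.

By Theorem~\ref{thm:bonf}, arbitrary sequential tests with error probabilities $\alpha/\{4(1+\log k)\}$ can therefore be combined to find the maximum safe dose with probability at least $1-\alpha$, whatever dependence is created by a shared control group. For equally informative streams, Theorem~\ref{thm:order} gives
\begin{equation}\label{chain}
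n^*\sim\nu(\log_2(k+1),\alpha),
\end{equation}
which is of order $\log\log k+\log(1/\alpha)$.

Compare this with testing in order, which rejects $H^{(j)}$ only after a level-$\alpha$ test based on stream $j$ has done so. Let $\alpha\le1/2$, let all $k$ hypotheses be false, and let the streams be independent. By Lemma~\ref{lem:test} with $p=\eta=1/2$, each test has failed to reject by time $n$ with probability at least $e^{-nI-R}$, where $R=2\sqrt{nK}+\log8$. All hypotheses are thus rejected by time $n$ with probability at most
$$\exp(-ke^{-nI-R}),$$
which tends to zero as $k\to\infty$ if $n\le(1-\eps)I^{-1}\log k$. At a fixed small level, testing in order therefore takes a time of order at least $\log k$ even for independent streams, while \eqref{chain} is of order $\log\log k$ under the worst dependence. The optimal procedure gains by letting neighboring streams outvote a slow one.

\subsection{Ranking treatments}

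Suppose that $m\ge2$ treatments have an unknown strict ranking, and that each pair $i<i'$ has a stream of comparisons for testing the hypothesis that $i$ ranks below $i'$. Then $k=m(m-1)/2$ and $|\mC|=m!$. Starting from the natural ranking, any subset of the adjacent pairs $(1,2),(3,4),\ldots$ can be exchanged, so $\mC$ contains a grid of size $\lfloor m/2\rfloor$. Merge sort identifies the ranking with at most $m\lceil\log_2m\rceil$ questions. Proposition~\ref{prop:grid} gives
$$n^*\sim\nu(\log_2m!,\alpha).$$
If $\log(1/\alpha)=o(\log m)$, this is asymptotic to $C^{-1}\log m$, whereas $k$ unrelated hypotheses require $2C^{-1}\log m$. Transitivity thus saves exactly half of the sample size, to first order.

\section{Discussion}\label{sec:disc}

Under arbitrary dependence, the effective number of tests in a logically related family is $\kappa$, and the optimal decision times are found by dividing two probability budgets among the streams as in \eqref{budget}--\eqref{cover}. The proof of Theorem~\ref{thm:main}(a) never uses the fact that decided streams are dropped, so continuing to observe them would not lower the minimax sample size to first order. Since the optimal procedure satisfies the rejection principle, restricting attention to that principle costs nothing to first order either.

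We have used one level for both FWERs. By Lemma~\ref{lem:room}, a feasible schedule stretched by the factor $1+\eps$ stays feasible, for small $\alpha$, when $\alpha$ is replaced by $\alpha^{1+c/K}$. Corollary~\ref{cor:minimax} is therefore unchanged for type~I and II levels $\alpha$ and $\beta$ with $\log\alpha\sim\log\beta$. More unbalanced levels are not covered.

The results have other limits. The worst case is taken over all joint laws, including those that couple different streams at different times, and for narrower classes such as independent streams smaller sample sizes may be possible. Theorem~\ref{thm:bonf} allows composite hypotheses, but the sharp results are for simple ones. Theorem~\ref{thm:main} treats the worst case of each decision time separately, so it gives only an upper bound for the worst-case total number of observations. Finally, the program has a constraint for each pair of configurations, and $|\mC|$ may be exponential in $k$. Efficient implementations for large graphs of hypotheses would be valuable in practice.

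\end{document}
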